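# The Price of Priority Weights in Hard Latency Constrained Resource Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based multi-user MIMO scheduler can shrink its action space by choosing only one priority weight per user and leaving the rates to a weighted sum-rate (WSR) solver. It has been argued that this costs nothing under dirty paper coding (DPC). We study the worst-case loss when a packet counts only if all of it arrives before its deadline. With $N$ antennas and early discarding of packets, the loss under DPC is a factor $(1+o(1))N^2$. The upper bound is $N^2+2\ln N+o(1)$ for channels in general position, for any traffic, deadlines and number of users. The lower bound comes from equiangular lines. Under regularized zero-forcing (RZF), the factor lies between $N$ and $eN$. Without early discarding, these orders persist for burst traffic with fixed deadlines and a fixed arrival probability below one. For unrestricted deadlines, the worst-case factor equals the number of users, already with two antennas.

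## I. Introduction

### A. Background

In applications such as extended reality, a late or incomplete frame has no value. Zhang, Liu and Wang [1] capture this through the hard-latency constrained effective throughput (HLC-ET), which they maximize by reinforcement learning. Their agent outputs priority weights, and a WSR solver converts these into a transmission.

They argue in [1, Sec. III-A] that this restriction is lossless for capacity-achieving schemes, because the capacity region is strongly convex. For RZF they support it by simulation. However, the multi-antenna capacity region has flat faces, and weights cannot select a point inside a face. Alternating between corners reproduces such a point on average, but an average does not meet a deadline.

This raises the question studied here: *how much HLC-ET can be lost by controlling only the weights, however well they are chosen?*

### B. Related Works

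*1) Scheduling by weights and priorities:* Weights suffice for queue stability [2], and they arise as dual variables for delay-constrained broadcast traffic [3]. Priority rules are optimal for unit packets on unreliable links [4], and their efficiency in more general real-time systems is studied in [5]. The authors of [6] obtain a constant competitive ratio with a WSR-type rule when partial delivery earns a concave reward. To our knowledge, the loss of the whole class of weight-based policies under all-or-nothing rewards has not been quantified.

*2) Geometry of the capacity region:* The region is a union of polymatroids [7]–[9], and some of its boundary points are known to require time-sharing [10]. Yu and Rhee [11] showed that the number of active users at the sum-rate optimum is at most quadratic in the number of antennas. We apply their dimension count to each class of equally weighted users.

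### C. Contributions

We call the ratio of the optimal HLC-ET to the best weight-based HLC-ET the *price of priority weights*.

- **An asymptotically exact price:** With early discarding, a causal algorithm imitates any scheduler using weights. It delivers each packet of that scheduler with probability at least $1/(N^2+2\ln N+o(1))$ under DPC and $1/(eN)$ under RZF (Theorem 1). We prove lower bounds $(1-o(1))N^2$ and $N$, respectively (Theorem 3).
- **The price under the queue model of [1]:** That model has no early discarding. For fixed deadlines and arrival probability below one, the price is still $\Theta(N^2)$ or $\Theta(N)$ (Theorems 2 and 3). Over all deadlines, its supremum is exactly the number of users (Theorem 4).

Section II gives the model, and Section III formulates the problem. Sections IV and V present and analyze the algorithm. Section VI constructs the worst cases, and Section VII concludes.

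## II. System Model

### A. Downlink Multi-user MIMO Transmission

A base station with $N\ge2$ antennas serves $K\ge2$ single-antenna users. It knows the current channels $H=(h_1,\dots,h_K)$, where $h_i\in\mathbb C^N$. Total power and noise variance equal one, and rates are measured in data units per slot. For a vector $r$, we write $r(A)=\sum_{i\in A}r_i$. We consider two rate sets $\mathcal R(H)$.

*1) DPC:* For $p\in\mathcal P=\{p\ge0:\sum_ip_i\le1\}$, let
$$f_p(A)=\ln\det\Big(I+\sum_{i\in A}p_ih_ih_i^H\Big).$$
This set function is monotone and submodular. By [7], [8], the capacity region is the compact convex set
$$\mathcal R(H)=\bigcup_{p\in\mathcal P}\{r\ge0:\ r(A)\le f_p(A)\text{ for all }A\}.$$
Given a set function $g$ and an order $\pi$, the *marginal vector* assigns $g(A\cup\{i\})-g(A)$ to user $i$, where $A$ is the set of its predecessors. The marginal vector $x(p,\pi)$ of $f_p$ lies in $\mathcal R(H)$ and is achieved without time-sharing [7].

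We call $H$ *generic* if, for every Hermitian matrix $\mathbf A$, the matrices $h_ih_i^H$ of the users with $h_i^H\mathbf Ah_i=1$ are linearly independent.

*Remark 1:* Channels with a joint density are almost surely generic. Rank-one matrices span the $N^2$-dimensional space of Hermitian matrices, so almost surely any $N^2$ or fewer of the $h_ih_i^H$ are independent. Any $N^2$ of the equations then determine $\mathbf A$, and a further channel satisfies its equation with probability zero.

*2) RZF:* A set $B$ of at most $N$ users with nonzero channels is served with equal powers. The precoder of user $i$ is proportional to $(\alpha I+\sum_{j\in B}h_jh_j^H)^{-1}h_i$, for a fixed $\alpha>0$. Here $\mathcal R(H)$ is the finite set of resulting rate vectors.

Throughout,
$$M=N^2\ \text{ for DPC},\qquad M=N\ \text{ for RZF}.$$

### B. Traffic and Queue Dynamic Model

Each user receives at most one packet per slot. A packet reaching user $i$ in slot $l$ can be served during its *lifetime* $l,\dots,l+D_i-1$, and it expires afterwards. Let $D=\max_iD_i$. Queues start empty and are first-come-first-served (FCFS).

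In [1], a packet leaves only on completion or expiry. We also consider *early discarding*, where the scheduler may remove packets before transmitting in a slot.

### C. Hard-Latency Constrained Effective Throughput

The HLC-ET of a policy is
$$J=\liminf_{T\to\infty}\frac1T\,\mathbb E\big[\text{total original size of the packets completed in the first }T\text{ slots}\big].$$

## III. Priority Weight Framework and Problem Formulation

### A. Scheduling Through a WSR Solver

A *weight action* specifies $w\ge0$, and the solver returns a maximizer $x$ of $w^Tx$ over $\mathcal R(H)$. It stays idle if the maximum is zero. Under RZF, ties are broken by any fixed rule.

Under DPC, the action also specifies an order $\pi$ of nonincreasing weight, so the scheduler may rank users with equal weights. Let $\omega_1>\dots>\omega_d$ be the distinct positive weights, and let $\omega_{d+1}=0$. Put
$$\delta_j=\omega_j-\omega_{j+1},\qquad C_j=\{i:w_i=\omega_j\},\qquad U_j=C_1\cup\dots\cup C_j .$$
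Since $w^Tr=\sum_j\delta_jr(U_j)$, the largest WSR is the maximum over $\mathcal P$ of
$$F_w(p)=\sum_j\delta_j\ln\det\Sigma_j,\qquad \Sigma_j=I+\sum_{i\in U_j}p_ih_ih_i^H .$$
The solver returns $x(p,\pi)$ for a maximizer $p$.

Suppose the maximum is positive, and put $\mathbf A_j=\sum_{k\ge j}\delta_k\Sigma_k^{-1}$. The KKT conditions give $\sum_ip_i=1$, zero power for zero weights, and a number $\lambda>0$ such that
$$h_i^H\mathbf A_jh_i\le\lambda\quad(i\in C_j),\qquad\text{with equality if }p_i>0. \tag{1}$$

### B. Problem Formulation

Policies are causal and may use memory and randomization. Let $J^*$ be the supremum of $J$ over policies that choose any vector of $\mathcal R(H)$ in each slot. Let $J^{\rm w}$ be the supremum over policies that use weight actions. Early discarding is allowed to both classes or to neither. The price of priority weights is
$$\Gamma=J^*/J^{\rm w},$$
with $\Gamma=1$ if $J^*=0$.

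### C. Structure of the Flat Faces

Take two channels of equal norm that are neither parallel nor orthogonal. For $w=(1,1)$ the optimal powers are $(1/2,1/2)$, and the two orders give different maximizers. Thus flat faces occur at every signal-to-noise ratio. The next lemma shows that every face splits into small groups of users.

**Lemma 1** *(Group structure):* Consider DPC with generic $H$, and let $r\in\mathcal R(H)$. There are disjoint groups $G_j$, each of at most $N^2$ users, that cover the support of $r$. There are also submodular functions $g_j$ on their subsets, with $g_j(\emptyset)=0$, such that:

1. $r(A)\le g_j(A)$ for all $A\subseteq G_j$;
2. for any choice of an order within each group, one weight action gives every group the corresponding marginal vector of $g_j$.

*Proof:* We first show that $F_w$ has a unique maximizer when its maximum is positive. By strict concavity of $\ln\det$, all maximizers have the same $\Sigma_j$, and hence the same $\mathbf A_j$ and $\lambda$. By genericity, the users of $C_j$ with equality in (1) have independent matrices $h_ih_i^H$. There are therefore at most $N^2$ such users, and $\Sigma_j-\Sigma_{j-1}$ determines their powers, where $\Sigma_0=I$.

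Now assume $r\ne0$, and ignore users with zero channels. Replace $r$ by its largest multiple in $\mathcal R(H)$, which only strengthens part 1. Then $r$ is a boundary point of the convex set $\mathcal R(H)-\mathbb R_+^K$, so it maximizes $w^Tr$ for some nonzero $w\ge0$.

Choose $p$ with $r(A)\le f_p(A)$ for all $A$. We have $w^Tr=\sum_j\delta_jr(U_j)\le F_w(p)$, and the left side is the largest WSR. Hence $p$ is the unique maximizer, and
$$r(U_j)=f_p(U_j)\quad\text{for all }j. \tag{2}$$
With $U_0=\emptyset$, set
$$G_j=\{i\in C_j:p_i>0\},\qquad g_j(A)=f_p(U_{j-1}\cup A)-f_p(U_{j-1}).$$
Users with $p_i=0$ have $r_i=0$ and do not affect $f_p$. Part 1 follows from (2) and $r(U_{j-1}\cup A)\le f_p(U_{j-1}\cup A)$. For part 2, use $w$ with the chosen orders inside its classes. ∎

*Remark 2:* If the positive weights are distinct, (2) shows that the maximizer over the whole capacity region is unique. The Gaussian mixture policies of [1], with negative samples read as zero, have this property almost surely. Our DPC lower bounds thus apply to them with any exact solver, even one that can time-share.

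## IV. The Proposed Shadow Rounding Algorithm

The algorithm simulates an arbitrary reference policy on a virtual copy of the queues, called the *shadow*. It protects a random set $S$ that contains each user independently with probability $\kappa\in(0,1)$. Sampling to create slack is standard in randomized rounding [14]. Here the slack must cover every slot in which a packet is served.

### A. Rounding in One Slot

Let $r$ be the rate vector of the shadow.

*1) DPC:* Treat each group $(G,g)$ of Lemma 1 separately. Pad $G$ to exactly $M$ elements with dummy users that have zero rate and no effect on $g$. Protect each dummy independently with probability $\kappa$, and let $S_G$ be the protected part of $G$. The slack
$$s(A)=g(A)-r(A)$$
is nonnegative and submodular. For $i\in S_G$, define
$$\ell_i=\min\{s(A):i\in A\subseteq S_G\},\qquad y_i=r_i+\frac{\ell_i}{|S_G|}. \tag{3}$$
For every nonempty $A\subseteq S_G$,
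$$y(A)\le r(A)+\frac{|A|}{|S_G|}s(A)\le g(A).$$
By Edmonds' theorem [12], a vector satisfying these inequalities is dominated by a convex combination of marginal vectors of $g$ on $S_G$. Draw an order of $S_G$ from this combination, and put the other members of $G$ after it. Lemma 1 turns these orders into one weight action.

*2) RZF:* Let $G$ be the support of $r$. If $S\cap G=\{i\}$, give positive weight to user $i$ alone. Otherwise, draw a weight action whose expected output dominates $r$.

Such a distribution exists. If $W$ is the finite set of solver outputs and $r\notin\operatorname{conv}W-\mathbb R_+^K$, separation gives $w\ge0$ with $w^Tr>\max_{x\in W}w^Tx$. This contradicts the optimality of the solver.

### B. Summary of the Algorithm

**Algorithm 1: Shadow rounding**

**Input:** a reference policy and $\kappa$. Draw $S$. Each packet starts with zero credit.

**For** $l=0,1,\dots$:

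1. Advance the shadow using the current arrivals and channel. Let $r(l)$ be its rate vector.
2. Draw a weight action as in Section IV-A, with output $x(l)$.
3. If a packet uses a fraction $\phi_l>0$ of $r_i(l)$ in the shadow, add $\phi_lx_i(l)$ to its credit.
4. Discard the packets that the shadow discards in this slot. Also discard those that it completes in this slot whose credit is below their original size.
5. Transmit at rates $x(l)$.

A packet completed by the shadow is *funded* if its final credit is at least its original size.

## V. Performance Analysis

### A. Key Assumptions

**Assumption 1** *(Environment):* Arrivals and channels are unaffected by the actions, and packet sizes have uniformly bounded means. Under DPC, the channel is almost surely generic in each slot.

**Assumption 2** *(Burst traffic):* Arrivals are independent across users and slots, and independent of the channel process. A packet arrives with probability $P_A>0$, and each user has a fixed size distribution.

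Assumption 1 holds throughout and requires no stationarity. Assumption 2 is the traffic model of [1] and is used only where stated.

### B. Guarantee With Early Discarding

Define
$$\beta(\kappa)=\frac{1-\kappa-(1-\kappa)^M}{M-1}\ \text{ for DPC},\qquad \beta(\kappa)=\kappa(1-\kappa)^{M-1}\ \text{ for RZF}.$$

**Lemma 2** *(One slot):* Fix $H$ and $r$. For each user with $r_i>0$, there is a number $u_i\ge r_i$, independent of $S$, such that $x_i\le u_i$ always and
$$\mathbb E[x_i-r_i\mid i\in S]\ge\frac{\beta(\kappa)}{\kappa}(u_i-r_i). \tag{4}$$

*Proof:* Under RZF, take $u_i=\ln(1+\|h_i\|^2)$. Given $i\in S$, the event $S\cap G=\{i\}$ has probability at least $(1-\kappa)^{M-1}$, and then $x_i=u_i$. Otherwise the conditional mean of $x_i$ is at least $r_i$.

Under DPC, take $u_i=g(\{i\})$, which bounds $x_i$ by submodularity. We use the following lemma from [13]: if $\varphi$ is nonnegative and submodular, and a random set $B$ contains each element with probability at most $\theta$, with arbitrary dependence, then $\mathbb E\varphi(B)\ge(1-\theta)\varphi(\emptyset)$.

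Condition on $i\in S$ and $|S_G|=k$. Let $B\cup\{i\}$ attain the minimum in (3), where $i\notin B$. Since $B\subseteq S_G$, each element of $G\setminus\{i\}$ lies in $B$ with probability at most $(k-1)/(M-1)$. Taking $\varphi(B)=s(B\cup\{i\})$ gives
$$\mathbb E[\ell_i\mid i\in S,\ |S_G|=k]\ge\frac{M-k}{M-1}(u_i-r_i).$$
Given only $i\in S$, the variable $k-1$ is binomial with parameters $M-1$ and $\kappa$. Hence $\mathbb E[1/k]=(1-(1-\kappa)^M)/(M\kappa)$, and
$$\mathbb E[x_i-r_i\mid i\in S]\ge\frac{M\,\mathbb E[1/k]-1}{M-1}(u_i-r_i)=\frac{\beta(\kappa)}\kappa(u_i-r_i).\qquad∎$$

**Lemma 3** *(A whole packet):* Given the channel process and the shadow trajectory, each packet completed by the shadow belongs to a protected user and is funded with probability at least $\beta(\kappa)$.

*Proof:* The conditioning does not affect the law of $S$ or of the rounding coins. Let the packet belong to user $i$. Its size is $\sum_l\phi_lr_i(l)$, summed over the slots in which the shadow serves it. Put
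$$Y=\sum_l\phi_l\big(u_i(l)-x_i(l)\big),\qquad m=\sum_l\phi_l\big(u_i(l)-r_i(l)\big).$$
The packet is funded exactly when $Y\le m$. Lemma 2 gives $Y\ge0$ and $\mathbb E[Y\mid i\in S]\le(1-\beta/\kappa)m$.

If $m=0$, then $Y=0$ almost surely given $i\in S$. If $m>0$, Markov's inequality gives $\Pr(Y\le m\mid i\in S)\ge\beta/\kappa$. Multiplying by $\Pr(i\in S)=\kappa$ completes the proof. ∎

**Theorem 1** *(Price with early discarding):* For any $K$ and any deadlines,
$$\Gamma\le M^{M/(M-1)}=N^2+2\ln N+o(1)\quad\text{under DPC},$$
$$\Gamma\le\frac{N^N}{(N-1)^{N-1}}<eN\quad\text{under RZF}.$$
These bounds also hold without discarding if the lifetimes of a user's packets never overlap. If $D=1$, then $\Gamma\le M$.

*Proof:* We show that Algorithm 1 delivers each funded packet no later than the shadow does. The invariant is that every packet in a real queue is also in the shadow queue, and its remaining size is at most its original size minus its credit.

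In slot $l$, the shadow serves a prefix of the queue of user $i$ and completes all of these packets except possibly the last. Any completed packet that is still in the real queue after Step 4 is funded. Its remaining size is therefore at most the credit it receives in this slot. The credits of this slot sum to at most $x_i(l)$. FCFS service thus completes these packets, and it either completes the last packet or serves it by at least its new credit. This preserves the invariant and proves the claim.

Lemma 3 now gives $J^{\rm w}\ge\beta(\kappa)J^*$. Under DPC, choose $1-\kappa=M^{-1/(M-1)}$, so that $\beta=(1-\kappa)/M=M^{-M/(M-1)}$. Under RZF, choose $\kappa=1/N$. If lifetimes do not overlap, each packet is alone in its queue and Step 4 is unnecessary.

Finally, let $D=1$. In each group, select the user with the largest packet completed by the shadow. Rank it first under DPC, or weight it alone under RZF. It receives $u_i\ge r_i$, so at least a fraction $1/M$ of the group's reward is collected. ∎

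### C. Guarantee Without Early Discarding

**Theorem 2** *(Price under burst traffic):* Suppose that Assumption 2 holds with $P_A<1$ and that discarding is not allowed. Then, for any $K$,
$$\Gamma\le eD\max\{M,\ (1-P_A)^{1-D}\}.$$

*Proof:* Let $\kappa=\min\{1/M,(1-P_A)^{D-1}\}$. Divide time into blocks of $D$ slots, with a uniformly random offset. Give the shadow the real arrivals in the first slot of each block, and independently simulated arrivals in all other slots. The joint law of the channels and the shadow is then that of the reference system, whatever the offset.

Protect user $i$ during a block if it had no real arrival in the preceding $D-1$ slots and an independent coin of bias $\kappa/(1-P_A)^{D-1}$ succeeds. The shadow never sees those real arrivals. Given the offset, channels and shadow, the users are therefore protected independently with probability $\kappa$. We ignore the first $D$ slots, which do not affect $J$. Run Algorithm 1 with these protected sets and without Step 4.

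A packet completed by the shadow arrives at the start of a block with conditional probability $1/D$. In that case it is a real packet whose lifetime lies within the block. By the proof of Lemma 3, its user is protected and it is funded with probability at least $\beta(\kappa)$. It then finds its real queue empty, has first claim on all service, and is delivered.

Hence $\Gamma\le D/\beta(\kappa)$. Since $1-(1-\kappa)^{M-1}\ge(M-1)\kappa(1-\kappa)^{M-2}$, both schemes satisfy $\beta(\kappa)\ge\kappa(1-\kappa)^{M-1}\ge\kappa/e$. ∎

## VI. Worst-Case Performance Evaluation

### A. Channel Setup

An *$(n,a,b)$-conflict channel* has exactly $n$ users with nonzero channels and two properties:

- some feasible rate vector gives each of them at least $a$;
- every weight action gives at most one of them more than $b$.

**Lemma 4** *(DPC):* Let $v_1,\dots,v_n\in\mathbb C^N$ be unit vectors with $|v_i^Hv_j|^2=\mu<1/N$ for $i\ne j$. There is a constant $b$ such that a generic $(n,a,b)$-conflict channel exists for every $a$. The rate vector in the first property needs no time-sharing.

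*Proof:* Choose a unit vector $z$ with $\gamma=\min_i|z^Hv_i|^2>0$. Put $\eta=(1/N-\mu)/2$. For $0<\varepsilon\le\eta$, define
$$Z=\varepsilon zz^H+\eta(I-zz^H),\qquad h_i=Z^{-1/2}v_i .$$
All users thus share one very strong direction. We will show that the first-ranked user always occupies it.

The Gram matrix of the $v_iv_i^H$ has diagonal entries $1$ and off-diagonal entries $\mu$, so it is nonsingular. The $h_ih_i^H$ are therefore independent, and $H$ is generic. By the matrix determinant lemma,
$$\det(Z+p_iv_iv_i^H)\ge\eta^{N-1}\gamma p_i. \tag{5}$$

Take a weight action with $w\ne0$, and call its first-ranked user 1. Multiply (1) by $p_i$ and sum over users, as in the equivalence theorem of optimal design [15]. This gives
$$\lambda=\sum_j\delta_j\operatorname{tr}\big(\Sigma_j^{-1}(\Sigma_j-I)\big)\le N\omega_1.$$
Let $X=Z+\sum_ip_iv_iv_i^H$. Every $\Sigma_j$ satisfies $\Sigma_j\preceq Z^{-1/2}XZ^{-1/2}$. By (1) and the Cauchy–Schwarz inequality,
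$$N\ge\frac{h_1^H\mathbf A_1h_1}{\omega_1}\ge v_1^HX^{-1}v_1\ge\frac1{v_1^HXv_1}\ge\frac1{\eta+p_1+\mu}.$$
Hence $p_1\ge\eta$, whatever the weights. Since $X\preceq2I$, (5) bounds the total rate of the other users by
$$\ln\frac{\det X}{\det(Z+p_1v_1v_1^H)}\le\ln\frac{2^N}{\eta^N\gamma}=:b.$$
This constant does not depend on $\varepsilon$.

For the first property, let $t=\varepsilon^{-1/(n+1)}$ and $p_j=\varepsilon t^j$ for $0\le j\le n$. The powers $p_1,\dots,p_n$ sum to at most $n/t$, so they are feasible for small $\varepsilon$. Put $\Delta_j=\det(Z+\sum_{i=1}^jp_iv_iv_i^H)$. Hadamard's inequality, in an orthonormal basis containing $z$, gives
$$\Delta_{j-1}\le2^{N-1}(n+1)p_{j-1}.$$
By (5), $\Delta_j\ge\eta^{N-1}\gamma p_j$. In the order $1,\dots,n$, user $j$ therefore has rate $\ln(\Delta_j/\Delta_{j-1})\ge\ln t-O(1)$. This tends to infinity as $\varepsilon\to0$. ∎

Adding zero coordinates or users with zero channels preserves both the conflict properties and genericity.

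**Lemma 5** *(RZF):* For $2\le n\le N$, there are $(n,a,0)$-conflict channels with $a>0$ and arbitrarily small single-user rates.

*Proof:* Give $n$ users the same channel $h$, with $\|h\|^2=\chi>0$. If $k$ of them are scheduled, each has rate $\psi(1/k)$, where
$$\psi(t)=-\ln\Big(1-\frac{t\chi}{1+\chi}\Big).$$
This function is strictly convex and vanishes at zero. Hence $k\psi(1/k)<\psi(1)$ for $k\ge2$, and the solver serves at most one user. Take $a=\psi(1/n)$ and $\chi$ small. ∎

### B. Dependence on the Number of Antennas

Under DPC, let $n(N)$ be the largest number of vectors satisfying the hypothesis of Lemma 4 in some dimension at most $N$. Under RZF, let $n(N)=N$.

**Theorem 3** *(Lower bound):* Fix a common deadline $D$ and $P_A\in(0,1]$. With or without discarding, there are systems in which $\Gamma$ is arbitrarily close to, or exceeds, $P_A\,n(N)$. They satisfy Assumption 2 and have equal packet sizes and i.i.d. channels.

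*Proof:* Let $K=n=n(N)$. Choose an $(n,a,b)$-conflict channel with $a>D^2b$. In each slot, use it with probability $\xi$, and use the zero channel otherwise. All packets have size $q=a/D$.

An unrestricted policy empties every queue in each nonzero slot. Therefore
$$J^*\ge nP_Aq\big(1-(1-\xi)^D\big).$$
Since $q>Db$, a packet can be completed only if its user receives more than $b$ in some slot of its lifetime. Under a weight action, each nonzero slot does this for at most one user, and hence for at most $D$ packets. Thus $J^{\rm w}\le\xi Dq$. Let $\xi\to0$. ∎

**Corollary 1:** Under DPC with early discarding, the supremum of $\Gamma$ is $(1+o(1))N^2$. If $\mathbb C^N$ contains $N^2$ equiangular lines, the supremum is at least $N^2$, and for $D=1$ it equals $N^2$.

*Proof:* When $N-1$ is a prime power, Singer difference sets give $N^2-N+1$ unit vectors with $\mu=(N-1)/N^2<1/N$ [16]. By the prime number theorem, $n(N)\ge(1-o(1))N^2$ as $N\to\infty$ through all integers. A set of $N^2$ equiangular lines has $\mu=1/(N+1)<1/N$. Apply Theorem 1, and Theorem 3 with $P_A=1$. ∎

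Sets of $N^2$ equiangular lines are known in many dimensions, including all $N\le15$ [17]. For the array sizes $N=4$ and $N=5$ used in [1], the worst-case DPC price with discarding lies in $[16,19.3]$ and $[25,28.6]$, respectively.

### C. Dependence on Early Discarding

Without discarding, the remainder of a small packet can block a large one. The next construction makes this happen to all users but one.

**Theorem 4** *(Price for unrestricted deadlines):* Fix $N\ge2$, $K\ge2$ and $P_A\in(0,1]$, and forbid discarding. Under either DPC or RZF, the supremum of $\Gamma$ over systems satisfying Assumption 2 equals $K$.

*Proof:* For the upper bound, choose one user uniformly at random and always weight it alone. It receives its largest possible rate in every slot. Service at rate $r$ changes the remaining size $Q_j$ of its $j$th packet to
$$\min\Big\{Q_j,\Big(\sum_{k\le j}Q_k-r\Big)^+\Big\}.$$
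This is nondecreasing in the $Q_k$ and nonincreasing in $r$. By induction, the chosen user completes every packet that it would complete under any other policy. Hence $\Gamma\le K$.

We prove the lower bound in four steps.

*1) Parameters:* Number the pairs of users $k=1,\dots,m$, where $m=\binom K2$. For pair $k$, choose a $(2,a_k,b_k)$-conflict channel $H_k$, with largest single-user rate $c_k\ge a_k$, such that
$$\Lambda:=\min_k\Big(\frac{P_Aa_k}2-b_k-\sum_{k'>k}c_{k'}\Big)>0.$$
Under DPC, apply Lemma 4 to two orthonormal vectors and choose the channels from last to first. Under RZF, apply Lemma 5 and choose them from first to last.

Fix $\xi>0$. For a small packet size $\sigma$, put $T_k=\lfloor a_k/\sigma\rfloor-K$. Round $k$ below will last $T_k$ slots. Let $E$ be the event that every user receives at least $P_Aa_k/(2\sigma)$ packets in round $k$, for all $1\le k\le m$. By the law of large numbers, we can choose $\sigma$ such that
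$$T_k\ge K,\qquad 2K\sigma<\Lambda,\qquad \Pr(E)\ge1-\xi.$$
All deadlines equal $D=2K+1+\sum_kT_k$. A packet has size $L$ with probability $\rho$, and size $\sigma$ otherwise.

*2) Channel process:* A *private slot* of capacity $c$ has one nonzero channel, with single-user rate $c$. The channel has period $3D$, and each period consists of the following parts.

- Round 0 has $K$ slots, one private slot of capacity $D\sigma$ for each user.
- For $k=1,\dots,m$, round $k$ has $T_k$ slots. Its last $K-1$ slots comprise one with channel $H_k$ and a private slot of capacity $a_k$ for each user outside pair $k$.
- The next $K$ slots are $t_1,\dots,t_K$. Slots $t_i$ and $t_i+D-1$ are private to user $i$, each with capacity $L/2+K\sigma$.
- All other slots have zero channels.

Only the slots $t_i$ and $t_i+D-1$ have capacities that grow with $L$. For large $L$, a large packet of user $i$ needs both, so it can be completed only if it arrives at $t_i$.

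*3) An unrestricted policy:* Use all private slots fully, and give both users at least $a_k$ on $H_k$. Suppose user $i$ has no large arrival in the $2D$ slots before $t_i$. Its queue is emptied in round 0. It is emptied again in each round $k$, because its consecutive service slots are at most $T_k+K\le a_k/\sigma$ slots apart.

A large packet arriving at $t_i$ then has at most $2K\sigma$ data ahead of it and is completed. The expected reward per period is at least $KP_A\rho(1-\rho)^{2D}L$.

*4) Any weight-based policy:* Call a user *blocked* if it receives at most $b_k$ on $H_k$ for some pair $k$ containing it. Every pair contains a blocked user, so at most one user is unblocked.

No packet from these rounds expires before $t_i$. On $E$, a blocked user $i$ therefore has at least $\Lambda>2K\sigma$ older data in its queue at $t_i$. FCFS serves this data first, so a large packet arriving at $t_i$ receives less than $L$.

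The event $E$ and the set of blocked users are determined before $t_1$. They are independent of the arrivals at $t_1,\dots,t_K$. The expected reward from large packets is thus at most $P_A\rho(1+K\xi)L$ per period. Small packets contribute at most $3DK\sigma$ per period on average. Consequently,
$$\Gamma\ge\frac{KP_A\rho(1-\rho)^{2D}L}{P_A\rho(1+K\xi)L+3DK\sigma}.$$
Let $L\to\infty$, then $\rho\to0$, and finally $\xi\to0$. ∎

Table I collects the results. In its first three rows, the supremum is also taken over $K$.

**Table I: Worst-case price of priority weights**

| Setting | DPC | RZF |
|---|---|---|
| $D=1$ | $(1-o(1))N^2$; exactly $N^2$ if $N^2$ equiangular lines exist | $N$ |
| Early discarding, any deadlines | $(1+o(1))N^2$ | between $N$ and $eN$ |
| No discarding, burst traffic, fixed $D$ and $P_A<1$ | $\Theta(N^2)$ | $\Theta(N)$ |
| No discarding, burst traffic, fixed $K$, any deadlines | $K$ | $K$ |

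*Remark 3 (Relation to the results of [1]):* The convergence theorem of [1] concerns optimization within a class of weight-based policies, whereas our bounds concern the action space itself. The lower bounds apply to every learning algorithm that uses this action space. They rely on specially constructed channels, so they are consistent with the good simulated performance reported in [1]. The upper bounds assume an exact WSR solver and a policy with memory, and they do not cover the greedy solver used in those simulations.

## VII. Conclusions

Under hard deadlines, controlling only priority weights loses throughput even with a capacity-achieving physical layer. With early discarding, the worst-case factor is asymptotically $N^2$ under DPC and of order $N$ under RZF, for any number of users. Without discarding, it can approach the number of users. Adding a discard decision to the action space thus removes the dependence on the number of users from the worst case. The exact RZF constant for $D>1$, and the best dependence on $D$ in Theorem 2, remain open.
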